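# A Few Bits per Relevant Task: The Advice Complexity of Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multitask learner that is told which sources are relevant attains the oracle rate. The no-free-lunch theorems of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) say that a learner that is told nothing does not. We ask how many bits it has to be told.

Suppose that $k$ of $N$ sources are relevant and that all tasks satisfy a Bernstein class condition with exponent $\beta\in(0,1)$. Listing the relevant sources takes about $k\log(N/k)$ bits. We show that $\Theta(k)$ bits of randomized advice are necessary and sufficient once the sample size per task passes an explicit threshold. The full $\Theta(k\log(N/k))$ bits are needed below that threshold, when $\beta=0$, and for deterministic advice with polynomially many sources. For abundant data we also find the whole tradeoff between bits and risk. Up to a logarithm that we determine, $B$ randomized bits are worth $k^\beta B^{1-\beta}$ relevant datasets, whereas $B$ deterministic bits add at most $O(B)$. The bounds match up to constants when $\log|\mathcal H|$ is of the order of the VC dimension, and up to a logarithmic factor in the risk for all VC classes.

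## 1 Introduction

In multitask learning, datasets from many sources are combined to predict well on a target. Even when all sources share an optimal classifier, the best combination depends on how relevant each source is. Hanneke and Kpotufe (2022) showed that a ranking of the sources is enough to reach the oracle rate, and that the samples alone are not enough when each dataset is small. Hanneke and Xu (2026) extended the negative result to large datasets. They concluded that better algorithms must draw on additional information, such as which datasets are less contaminated.

This leaves open how much information is needed. A ranking takes about $N\log N$ bits, and the impossibility results concern zero bits. We study the range in between. An adviser knows which $k$ sources are relevant and sends the learner a $B$-bit message in any encoding. The adviser sees neither the samples nor the optimal classifier.

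The answer depends on the amount of data. More data per task never removes the need for $\Omega(k)$ bits, but it does remove the need to name the relevant sources. With enough data, fingerprints of constant average length suffice. Below the oracle rate, randomized advice is polynomially more valuable than deterministic advice.

### 1.1 Related Works

The model and its oracle rates are due to Hanneke and Kpotufe (2022). Our hard instances use fair and noisy sources in the manner of Hanneke and Xu (2026). Chakraborty and Maity (2026) show that ordered, clustered or separated sources reduce the cost of adaptation in parametric transfer. The preprint arXiv:2612.37971 compares two specific kinds of side information in direction estimation. These works fix the form of the side information. We know of none that optimizes over all messages of a given length, as is done for online algorithms (Emek et al., 2011).

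We borrow several tools. The shortlists in our protocol are approximate membership filters (Bloom, 1970). We encode them by pointing to the first shared random set that contains a given set, as in Håstad and Wigderson (2007), and we remove shared randomness as in Newman (1991). Our test statistics are products of bets (see Waudby-Smith and Ramdas, 2024). The lower bounds use the overlap bound for mixtures (see Addario-Berry et al., 2010), strong data processing (Ahlswede and Gács, 1976), and the decomposition of a dense set family into spread pieces (Göös et al., 2016; Kupavskii and Zakharov, 2024).

### 1.2 Organization

Section 2 defines the problem. Section 3 gives the answer at the oracle rate and describes the hard instances. Section 4 treats $\beta=0$. Section 5 presents the protocol and the tradeoffs for $\beta\in(0,1)$, and Section 6 lists what remains open. Proofs are in the appendix.

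## 2 Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d$, with $|\mathcal H|\ge3$. Write $\mathcal E_P(h)$ for the excess 0-1 risk of $h$ over the best classifier in $\mathcal H$ under $P$. The learner receives $n$ independent samples from each of $P_1,\dots,P_N$ and is evaluated on a target $\mathcal D$. One classifier $h^*\in\mathcal H$ is optimal for all these distributions.

**Definition 2.1 (Bernstein class condition).** $P$ satisfies the condition with parameters $C_\beta\ge2$ and $\beta\in[0,1]$ if $P(h\ne h^*)\le C_\beta\,\mathcal E_P(h)^\beta$ for all $h\in\mathcal H$.

**Definition 2.2 (Transfer exponent).** $P$ has transfer exponent $\rho$ to $\mathcal D$, with constant $C_\rho\ge2$, if $\mathcal E_{\mathcal D}(h)\le C_\rho\,\mathcal E_P(h)^{1/\rho}$ for all $h\in\mathcal H$.

Fix $\beta<1$, $\rho\ge1$ and $d\le k\le N$. An *instance* consists of sources and a target that satisfy Definition 2.1, together with a set $S$ of $k$ *relevant* sources that have transfer exponent $\rho$. The exponents of the other sources are unrestricted.

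**Definition 2.3 (Protocol).** In a $B$-bit protocol, an adviser maps $S$ to one of at most $2^B$ messages, and a learner maps the message and the samples to a classifier $\hat h$. The protocol is *deterministic* if the message is a function of $S$. In a *randomized* protocol both parties may use private and shared coins, which are independent of the instance. The protocol *achieves error* $x$ if $\mathbb P(\mathcal E_{\mathcal D}(\hat h)\le x)\ge0.9$ on every instance.

Put $D=\min\{\log|\mathcal H|,\ d\log(enN)\}$ and

$$r(K)=\Big(\frac{d}{nK}\Big)^{1/(2-\beta)},\qquad \bar r(K)=\Big(\frac{D}{nK}\Big)^{1/(2-\beta)}.$$

These are the lower and upper rates for learning from $K$ datasets known to be relevant. They agree up to constants when $D=O(d)$, for example for any fixed finite class. The oracle rate is $r(k)^{1/\rho}$. We also put

$$q=\frac{2-\beta}{\beta},\qquad \alpha_0=\max\Big\{\frac dk,\frac kN\Big\},\qquad K_0=k\,\alpha_0^{1-\beta},$$

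with $1/q=0$ when $\beta=0$. The positive constants $c,C$ depend only on $\beta,C_\beta,C_\rho$ and may change from line to line. Logarithms are natural.

## 3 Main Results

### 3.1 Background

When $\beta=1$, pooling is nearly optimal and advice is unnecessary (Hanneke and Kpotufe, 2022). When $\beta<1$, the relevant sources can hide among noisy ones. Our lower bounds use the following version of this construction.

Let $d'=\max\{1,d-1\}$. There are points $x_0,\dots,x_{d'}$ and a label $y_0$ such that, for each $\sigma\in\{\pm1\}^{d'}$, some $h_\sigma\in\mathcal H$ has $h_\sigma(x_0)=y_0$ and $h_\sigma(x_j)=\sigma_j$ for $j\ge1$. For $d=1$ this uses $|\mathcal H|\ge3$. For $0\le a\le u\le1$, define $P_\sigma[u,a]$ by

$$P_\sigma[u,a](x_0,y_0)=1-u,\qquad P_\sigma[u,a](x_j,y)=\frac{u+y\sigma_ja}{2d'}\quad(j\ge1).$$

The target is the noiseless distribution $P_\sigma[\epsilon^{1/\rho},\epsilon^{1/\rho}]$.

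**Lemma 3.1.** *If $u\le\min\{1/2,2a^\beta\}$, then $P_\sigma[u,a]$ satisfies Definition 2.1 with $h^*=h_\sigma$. If also $a\ge\epsilon$, it has transfer exponent $\rho$ to the target.*

For $0<v,\epsilon\le1/4$, let $b=v^{1/\beta}$, with $b=0$ if $\beta=0$. Lemma 3.1 applies to both of the following.

- **Noisy source:** $P_\sigma[v,b]$.
- **Fair source:** $P_\sigma[v+\epsilon,b+\epsilon]$, which may serve as a relevant source.

### 3.2 The Price of the Oracle Rate

**Theorem 3.2.** *Fix $\beta,\rho,C_\beta,C_\rho$, and consider a sequence of problems with $D=O(d)$, $d=o(k)$ and $k=o(N)$. The number of bits necessary and sufficient to achieve error $O(r(k)^{1/\rho})$ is as follows.*

| Noise | Condition | Advice | Bits |
|---|---|---|---|
| $0<\beta<1$ | $n\,r(k)^\beta\ge C\log^4(2N)$ | randomized | $\Theta(k)$ |
| $0<\beta<1$ | $n\,r(k)^\beta\to0$ | either kind | $\Theta(k\log(N/k))$ |
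| $0<\beta<1$ | any $n$, and $\log(N/k)=O(\log(k/d))$ | deterministic | $\Theta(k\log(N/k))$ |
| $\beta=0$ | any $n$ | either kind | $\Theta(k\log(N/k))$ |

Up to logarithmic factors, the first two rows meet at

$$n_*=(k/d)^{\beta/(2-2\beta)}.$$

A classifier with source excess risk $r(k)$ can disagree with $h^*$ on mass about $r(k)^\beta$. So $n_*$ is the sample size at which a single dataset starts to see that region.

## 4 The Agnostic Case

The obvious use of advice is to name some relevant sources. This works for every $\beta$.

**Theorem 4.1 (Naming).** *For $\max\{1,k^2/N\}\le K\le k$, a deterministic protocol with $CK\log(eN/k)$ bits achieves error $C\bar r(K)^{1/\rho}$.*

In the agnostic case no encoding does better.

**Theorem 4.2.** *Let $\beta=0$ and $K_0\le K\le k$. For every $n$, no randomized protocol with at most $K\log(eN/k)$ bits achieves error $c\,r(K)^{1/\rho}$.*

Here the number of sources with pure label noise is limited only by $N$. When $\beta>0$, a source with much noise must also carry some signal. This limits the number of sources that can be confused with the relevant ones, and a fingerprint only needs to exclude those.

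## 5 Advice under the Bernstein Class Condition

Let $0<\beta<1$. For $K\le k$, define $J\le K$ by

$$K=k^\beta J^{1-\beta}.$$

### 5.1 Formalization

Consider a classifier $h$ with excess risk at least $\epsilon$ on every relevant source. If most relevant sources give large mass to $\{h\ne h^*\}$, then a pool weighted by observed disagreement rejects $h$ without advice. Otherwise most relevant sources have low variance, and a random sample of $J$ of them suffices.

As the variance falls, more noisy sources can imitate the relevant ones, so fingerprints must be longer. But fewer relevant sources are then needed. Across variance scales the lengths grow linearly and the numbers fall geometrically, so the total length is dominated by the first scale.

Split each dataset into two equal halves, discarding one sample if necessary. In this subsection and in the proof of Theorem 5.1, $n$ denotes the size of a half, which affects only constants. Let $C_0$ be a large constant and $a_0,a_1$ small ones. Set

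$$L=C_0D,\quad \ell=\log(2N),\quad \gamma=\frac1\beta-1,\quad \epsilon=\Big(\frac L{nK}\Big)^{1/(2-\beta)},\quad v_*=\frac{n\epsilon^2J}{L}.$$

Assume $J\ge L$. Let $i_*\ge0$ be the largest integer with $16^{i_*}\le J/L$ and $4^{i_*}\le\ell$. For $0\le i\le i_*$ set

$$s_i=4^{-i}\sqrt{nv_*},\qquad J_i=\lceil4^{-i}J\rceil,\qquad \lambda_i=a_12^i\sqrt{L/J},$$

$$\psi_i=(J/k)^2\,4^{-i}16^{-qi},\qquad \phi_i=\psi_i^2,\qquad \theta_i=s_i/8.$$

If $s_{i_*}\ge4n\epsilon$, call the last level *exceptional* and reset $\phi_{i_*}=1/N$ and $\theta_{i_*}=1$. In that case $4^{i_*+1}>\ell$, by the maximality of $i_*$. Finally let

$$w(m)=a_0(m/n)^\gamma(1-25\ell/m)_+,\qquad w(0)=0.$$

> **Algorithm 1: Multiscale fingerprints**
>
> *Shared coins.* An i.i.d. sequence of tuples $(U_0,\dots,U_{i_*})$. Each source belongs to each $U_i$ independently with probability $\phi_i$.
>
> *Adviser.* Draw independent uniform subsets $T_i\subseteq S$ of size $J_i$. Among the first $\lceil5\prod_i\phi_i^{-J_i}\rceil$ tuples, send the index of the first one with $T_i\subseteq U_i$ for all $i$. If there is none, send 1.
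>
> *Learner.*
> 1. Let $\hat{\mathcal H}$ contain one classifier for each labeling that $\mathcal H$ induces on the first halves.
> 2. For a pair $h,h'$, let $\xi_{tj}\in\{0,\pm1\}$ be the loss of $h$ minus the loss of $h'$ on the $j$th second-half sample of source $t$. Put $m_t=\sum_j|\xi_{tj}|$, $\Delta_t=\sum_j\xi_{tj}$ and $V_{ti}=\operatorname{sign}(\Delta_t)\mathbf 1\{|\Delta_t|\ge\theta_i\}$.
> 3. With the tuple indicated by the adviser, compute
> $$\Lambda_{\rm pool}=\prod_{t,j}\big(1+w(m_t)\xi_{tj}\big),\qquad \Lambda_i=\prod_{t\in U_i}(1+\lambda_iV_{ti}),\qquad \Lambda(h,h')=\Lambda_{\rm pool}+\sum_i2^{-i}\Lambda_i.$$
> 4. Output a minimizer over $h\in\hat{\mathcal H}$ of $\max_{h'\in\hat{\mathcal H}}\Lambda(h,h')$.

### 5.2 The Tradeoff between Bits and Risk

**Theorem 5.1 (Upper bound).** *Suppose that $CD\le J\le k$ and*

$$n\Big(\frac{DJ}{nk^2}\Big)^{\beta/(2-\beta)}\ge C\log^4(2N).\tag{1}$$

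*Then Algorithm 1 uses at most $CJ\log(ek/J)$ bits and achieves error $C\bar r(K)^{1/\rho}$. With $C\log\log(3N)$ further bits, shared coins are unnecessary.*

Condition (1) holds for all sufficiently large $n$. The algorithm does not use $\rho$. It therefore applies to any sequence of transfer exponents, with $S$ the sources that have the $k$ smallest exponents. In particular, take $J=k=t^*$, the optimal cut-off of Hanneke and Kpotufe (2022). Under the hypotheses of the theorem, $O(t^*)$ bits can then replace their ranking.

**Theorem 5.2 (Lower bound).** *Let $K_0\le K\le k$. For every $n$, no randomized protocol with at most $J\log(ek/J)$ bits achieves error $c\,r(K)^{1/\rho}$.*

When $D=O(d)$ and data are abundant, $K_0$ datasets' worth of accuracy is available without advice (Remark C.3). The two theorems thus describe the entire range in which advice matters.

### 5.3 Both Randomness and Data Are Needed

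**Theorem 5.3 (Deterministic advice).** *Let $K_0\le K\le k$. For every $n$, no deterministic protocol with at most $K\log(e/\alpha_0)$ bits achieves error $c\,r(K)^{1/\rho}$.*

This matches Theorem 4.1 whenever $N/k$ is at most polynomial in $k/d$. Deterministic advice is weaker because the sources it singles out can be the noisiest relevant ones.

For example, take $\beta=1/2$, a fixed finite class, $N=k^2$, large $n$, and $B=\sqrt k\log k$. The best deterministic advice gives $K\asymp\sqrt k$, the same as no advice. The best randomized advice gives $K\asymp k^{3/4}$.

**Theorem 5.4 (Scarce data).** *Suppose that $d\le K\le k$ and*

$$K/k\ge\max\Big\{\sqrt{n\,r(k)^\beta},\ (k/N)^{(1-\beta)/(2-\beta)}\Big\}.$$

*Then no randomized protocol with at most $K\log(N/k)$ bits achieves error $c\,r(K)^{1/\rho}$.*

## 6 Discussion and Future Research

The oracle rate costs a constant number of bits per relevant source, provided that $\beta>0$, the datasets are large, and the adviser randomizes. Dropping any of the three brings back a logarithmic factor. Our results leave the following open.

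**Remaining regimes.** We do not determine the full randomized tradeoff when (1) fails. For deterministic advice with $N/k$ superpolynomial in $k/d$, our bounds differ by a factor of order $\log(N/k)/\log(ek/d)$. For general VC classes, the gap between $d$ and $D$ remains.

**Computation.** Algorithm 1 enumerates a cover of $\mathcal H$, searches an exponentially long shared string, and uses $\beta$ and $C_\beta$. Can an efficient protocol match it without knowing these parameters?

## A Missing Proofs from Section 3

**Proof of Lemma 3.1.** Let $h$ differ from $h_\sigma$ on a fraction $f$ of $x_1,\dots,x_{d'}$. If $h(x_0)=y_0$, its disagreement is $uf$, its source excess risk is $af$, and its target excess risk is $\epsilon^{1/\rho}f$. We have $uf\le2(af)^\beta$, and $\epsilon^{1/\rho}f\le(af)^{1/\rho}$ when $a\ge\epsilon$. If $h(x_0)\ne y_0$, its source excess risk is at least $1/2$, and both conditions hold because $C_\beta,C_\rho\ge2$. ∎

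All lower bounds use the following experiment. Draw $\sigma$ uniformly and, independently, a set $F$ of fair sources with $\mathbb P(|F|<k)\le0.05$. The adviser receives the first $k$ elements of $F$ as $S$, or a fixed set if $|F|<k$. Sources outside a specified ground set are point masses at $(x_0,y_0)$. Write $Z$ for the samples and $A$ for the message. We condition throughout on the shared coins.

**Lemma A.1.** *If $I(\sigma;Z,A)\le d/400$, the protocol does not achieve error $\epsilon^{1/\rho}/4$.*

*Proof.* The coordinates of $\sigma$ are independent, so $\sum_jI(\sigma_j;Z,A)\le d'/200$. By Pinsker's inequality, the learner errs on $x_j$ with probability at least $1/2-\sqrt{I(\sigma_j;Z,A)/2}$. Its fraction $f$ of errors therefore has $\mathbb Ef\ge0.45$, whence $\mathbb P(f>1/4)\ge4/15$. After removing the event $|F|<k$, the probability still exceeds $0.1$. The target excess risk is at least $\epsilon^{1/\rho}f$. ∎

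**Lemma A.2.** *Let each source $t$ in the ground set be fair or noisy with parameters $v_t,b_t$, and put $\tau_t=n\epsilon^2/v_t$. Let $\mathbf P_\sigma$ be the law of $Z$ given $\sigma$, and let $\mathbf R=\bigotimes_tP_\sigma[v_t,0]^n$, which does not depend on $\sigma$. If $F'$ is an independent copy of $F$, then*

$$\mathrm{KL}(\mathbf P_\sigma\|\mathbf R)\le2\log\mathbb E\exp\Big(3\sum_{t\in F\cap F'}\tau_t\Big)+2n\sum_t\frac{b_t^2}{v_t}.$$

*Proof.* Call the logarithm $\Omega$, and let $\mathbf Q$ be the law of $Z$ when the whole ground set is noisy. The $\chi^2$ divergence of one fair sample from one noisy sample is

$$\frac{\epsilon^2}{1-v_t}+\frac{2\epsilon^2}{v_t+b_t}\le\frac{3\epsilon^2}{v_t}.$$

For $n$ samples it is at most $e^{3\tau_t}-1$. Expanding the second moment of the mixture gives

$$\mathrm{KL}(\mathbf P_\sigma\|\mathbf Q)\le\log\mathbb E_{\mathbf Q}(d\mathbf P_\sigma/d\mathbf Q)^2\le\Omega.$$

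Let $p_t=\mathbb P(t\in F)$. Since $\log(1+x)\le x$,

$$\mathbb E_{\mathbf P_\sigma}\log\frac{d\mathbf Q}{d\mathbf R}\le n\sum_t\frac{(b_t+\epsilon p_t)b_t}{v_t}\le2n\sum_t\frac{b_t^2}{v_t}+\sum_tp_t^2\tau_t.$$

The last sum is at most $\Omega$ by Jensen's inequality. Add the two bounds. ∎

In every lower bound we take $\epsilon=\kappa\,r(K)$ for a small constant $\kappa$. For $M\ge d$, define $v[M]=\frac14(\kappa d/(nM))^{1/q}$. Since $2/(2-\beta)=1+1/q$, a source with $v=v[M]$ has

$$\frac{nb^2}{v}\le\frac{\kappa d}{M},\qquad \tau\le\frac{4\kappa d}{K}\Big(\frac MK\Big)^{1/q}.\tag{2}$$

By Lemma A.1, it suffices to show $I(\sigma;Z,A)\le C\kappa d$ with $C$ independent of $\kappa$.

For $K=k$, take a fixed set $F$ of size $k$ as the ground set, with $v=v[k]$. The message is then uninformative, and Lemma A.2 gives $I(\sigma;Z,A)\le26\kappa d$. This covers any number of bits. Since $r(K)\le100\,r(k)$ for $K\ge k/100$, **we may assume $K<k/100$ in all the lower bounds below.**

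**Proof of Theorem 3.2.** The upper bounds are Theorems 5.1 and 4.1 with $K=k$. Suppose that, along a subsequence, $B$ is of smaller order than the stated value. We have $K_0=o(k)$ and $d=o(k)$. We can therefore let $K/k\to0$ slowly enough that the hypotheses of Theorem 5.2, 5.4, 5.3 or 4.2 hold, for the four rows respectively. That theorem excludes error $c\,r(K)^{1/\rho}$, and $r(K)/r(k)\to\infty$. ∎

## B Missing Proofs from Section 4

**Proof of Theorem 4.1.** Let $j=\lceil K\rceil$. Partition $[N]$ into $\lfloor k/j\rfloor$ intervals of size at most $4Nj/k$. One interval contains $j$ relevant sources. The adviser names the interval and these sources. The logarithm of the number of messages is at most $\log(k/j)+j\log(4eN/k)$, and $k/j\le N/k$.

The learner runs ERM on the named datasets. Their average distribution $\bar P$ satisfies Definition 2.1 by Jensen's inequality. Hence $\mathcal E_{\bar P}(\hat h)\le C\bar r(j)$ with probability $0.9$. For $D=d\log(enN)$ this is the ERM bound of Hanneke and Kpotufe (2022, Lemmas 1 and 2). For $D=\log|\mathcal H|$ it follows from Bernstein's inequality and a union bound. Some named source has excess risk at most $\mathcal E_{\bar P}(\hat h)$, and Definition 2.2 finishes the proof. ∎

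**Proof of Theorem 4.2.** We first derive a bound valid for all $\beta$. Take a ground set of $M\ge100k$ sources with a common $v$, and suppose $\tau\le1$. Put each source in $F$ independently with probability $\alpha=8k/M$. By Chernoff's bound, $\mathbb P(|F|<k)\le e^{-3}<0.05$.

The message is independent of $\sigma$, so

$$I(\sigma;Z,A)=I(\sigma;Z\mid A)\le\mathbb E\,\mathrm{KL}(\mathbb P_{Z\mid\sigma,A}\|\mathbf R)=\mathbb E\,\mathrm{KL}(\mathbf P_\sigma\|\mathbf R)+I(A;Z\mid\sigma).$$

For the first term use Lemma A.2, with $\log\mathbb Ee^{3\tau|F\cap F'|}\le M\alpha^2(e^{3\tau}-1)$. For the second use Lemma D.1, with $\chi^2\le e^{3\tau}-1$ and $I(A;F)\le B$. This gives

$$I(\sigma;Z,A)\le C\tau\Big(\frac{k^2}{M}+\frac{B}{\log(M/k)}\Big)+\frac{2nMb^2}{v}.\tag{3}$$

Now let $\beta=0$, $M=N$ and $v=1/4$. From $\max\{d,k^2/N\}\le K<k/100$ we get $N>100k$ and $\tau\le4\kappa d/K\le1$. Since $b=0$, the right side of (3) is at most $C\kappa d$. ∎

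## C Missing Proofs from Section 5

### C.1 Proof of Theorem 5.1

For a fixed pair $(h,h')$, write $\mu_t=\mathbb E\xi_{tj}$, $v_t=\mathbb E\xi_{tj}^2$ and $\eta_t=\mu_t/v_t$. Sources with $v_t=0$ contribute factors equal to one and can be ignored. Given $m_t$, the nonzero $\xi_{tj}$ are independent signs with mean $\eta_t$. When $h'=h^*$, Definition 2.1 gives

$$\eta_t\ge C_\beta^{-1/\beta}v_t^\gamma.\tag{4}$$

**Lemma C.1.** *Let $h'=h^*$ and $\Phi=\sum_{t:\,nv_t\ge100\ell}n\mu_tv_t^\gamma$. If $a_0$ is small enough, then $\mathbb E\Lambda_{\rm pool}^{-1}\le e^{1-c\Phi}$.*

*Proof.* The expectation factors over sources, so we drop the index $t$. Given $m$, the factor of a source is

$$\Big(\frac{1-w\eta}{1-w^2}\Big)^m\le\exp\big(m(-w\eta+2w^2)\big),\qquad w=w(m).$$

By (4), we can choose $a_0\le1/20$ so that $w(m)\le\eta/4$ whenever $m\le2nv$. For such $m$ the exponent is at most $-mw\eta/2$. For all $m$ it is at most $2a_0^2m$. By Cauchy–Schwarz and the binomial moment generating function, every event $E$ satisfies

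$$\mathbb E[e^{2a_0^2m}\mathbf 1_E]\le e^{nv/100}\sqrt{\mathbb P(E)}.\tag{5}$$

Suppose $nv\ge100\ell$. If $nv/2\le m\le2nv$, then $w\ge(a_0/2)(v/2)^\gamma$. The exponent is then at most $-c\,n\mu v^\gamma$, with $c=a_02^{-\gamma-3}\le1/64$. The complementary event has probability at most $2e^{-nv/8}$. By (5) and $\mu v^\gamma\le v$, the factor is at most

$$e^{-cn\mu v^\gamma}+\sqrt2\,e^{-nv/20}\le e^{-cn\mu v^\gamma}(1+1/N).$$

Suppose $nv<100\ell$. The exponent can be positive only if $m>\max\{2nv,25\ell\}$, which has probability at most $e^{-25\ell/6}$. By (5), the factor is at most $1+e^{-\ell}\le1+1/N$. Multiply over the sources. ∎

**Lemma C.2.** *Let $\Delta$ be a sum of $n$ i.i.d. variables in $\{0,\pm1\}$ with mean $\mu\ge0$ and second moment $v$. For $\theta>0$, let $V=\operatorname{sign}(\Delta)\mathbf 1\{|\Delta|\ge\theta\}$. Then $\mathbb EV\ge0$. If $\theta\le\max\{1,\sqrt{nv}/2,n\mu/2\}$, then*

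$$\mathbb EV\ge c\min\Big\{1,\frac{n\mu}{\max\{1,\sqrt{nv}\}}\Big\}.$$

*Proof.* We may assume $v>0$. Let $\eta=\mu/v$. Flipping all signs shows that $\mathbb P(\Delta=s)\ge e^{2\eta s}\mathbb P(\Delta=-s)$ for $s>0$. Thus $\mathbb E[\operatorname{sign}\Delta\mid|\Delta|=s]\ge\tanh(\eta s)$, which proves the first claim.

Let $R^2=\mathbb E\Delta^2\ge\max\{nv,(n\mu)^2\}$. Expanding the fourth power gives $\mathbb E\Delta^4\le5R^2+10R^4$. Put $\theta'=\max\{1,R/2\}\ge\theta$. Since $\Delta$ is an integer, the Paley–Zygmund inequality gives $\mathbb P(|\Delta|\ge\theta')\ge c\min\{1,R^2\}$. Hence

$$\mathbb EV\ge c\min\{1,nv\}\tanh(\eta\theta').$$

Use $\theta'\ge\sqrt{nv}/2$ if $nv\ge1$, and $\theta'\ge1$ otherwise. ∎

We now prove the theorem. We fix $a_0$ and $a_1$ first and $C_0$ last. The definitions give

$$v_*^q=\frac{LJ}{nk^2},\qquad n\epsilon v_*^\gamma=\frac Lk,\qquad \frac{n\epsilon}{s_i}=4^i\sqrt{\frac LJ}\le1,\qquad J_i\ge4^iL.\tag{6}$$

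By (1), $s_i\ge s_0/\ell\ge C_1\ell$, where $C_1\ge100$ is as large a constant as we need.

**Step 1: the message.** A tuple contains all the $T_i$ with probability $\prod_i\phi_i^{J_i}$, whatever the $T_i$ are. The search therefore fails with probability at most $e^{-5}$. Given success, the $T_i$ are still uniform, and $U_i$ is the union of $T_i$ and an independent $\phi_i$-random set.

The message has length at most $C+C\sum_iJ_i\log(1/\phi_i)$. Ordinary levels contribute at most

$$C\sum_i4^{-i}J\big(\log(k/J)+i\big)\le CJ\log(ek/J).$$

An exceptional level contributes at most $C(J/\ell)\log N\le CJ$.

**Step 2: two kinds of bad classifiers.** Condition on the first halves. By Sauer's lemma, $|\hat{\mathcal H}|\le e^D$. Call $h\in\hat{\mathcal H}$ *bad* if $\mathcal E_{P_t}(h)\ge\epsilon$ for all $t\in S$. Fix a bad $h$ and consider the pair $(h,h^*)$. We will show that

$$\Lambda(h,h^*)\ge e^{cL}\quad\text{except with probability }Ce^{-cL},\tag{7}$$

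given that the search succeeds, with constants independent of $C_0$.

If $\Phi\ge L/2$, then (7) follows from Lemma C.1 and Markov's inequality. So assume $\Phi<L/2$. By (4),

$$\sum_{t:\,nv_t\ge100\ell}nv_t^q\le CL.\tag{8}$$

By (6), each relevant source with $v_t>v_*$ contributes at least $L/k$ to $\Phi$. Hence at least $k/2$ relevant sources have $\sqrt{nv_t}\le s_0$. Assign each of them to the largest $i\le i_*$ with $\sqrt{nv_t}\le s_i$. Some level $i$ receives a set $G$ with $|G|\ge k/(4(i+1)^2)$. Fix this level.

For $t\in G$, the threshold $\theta_i$ satisfies the hypothesis of Lemma C.2:

- if $i<i_*$, then $\sqrt{nv_t}>s_i/4$;
- if $i=i_*$ is ordinary, then $n\mu_t\ge n\epsilon>s_i/4$;
- if $i$ is exceptional, then $\theta_i=1$.

Therefore

$$\mathbb EV_{ti}\ge c\,4^i\sqrt{L/J}\qquad(t\in G).\tag{9}$$

**Step 3: few sources cast negative votes.** We claim that there is a set $W$, determined by $h$ and the distributions, with

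$$|W|\le CJ_i/\phi_i,\qquad \sum_{t\notin W}\mathbb P(V_{ti}=-1)\le CJ_i.\tag{10}$$

For an exceptional level take $W=[N]$. For an ordinary level, $\mu_t\ge0$ and Bernstein's inequality give

$$\mathbb P(V_{ti}=-1)\le\exp\big(-cs_i^2/(nv_t+s_i)\big).$$

If $nv_t\le s_i$, this is at most $1/N$ by the choice of $C_1$. For the remaining sources put $z_t=(nv_t/s_i^2)^q$. The probability is then at most $\exp(-cz_t^{-1/q})\le C\min\{z_t,z_t^2\}$. By (6) and (8),

$$\sum_tz_t\le C\,16^{qi}k^2/J\le CJ_i/\psi_i.$$

Let $W$ consist of those remaining sources with $z_t>\psi_i$. Then $|W|\le CJ_i/\psi_i^2$, and the sum in (10) is at most $1+C\psi_i\sum_tz_t\le CJ_i$.

**Step 4: the shortlist rejects $h$.** The variable $|T_i\cap G|$ is hypergeometric with mean at least $J_i/(4(i+1)^2)\ge cL$. The variable $|(U_i\setminus T_i)\cap W|$ is dominated by a binomial with mean at most $CJ_i$. Chernoff bounds show that, except with probability $2e^{-cL}$,

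$$|U_i\cap G|\ge\frac{J_i}{8(i+1)^2},\qquad |U_i\cap W|\le CJ_i.\tag{11}$$

Fix such a $U_i$. It is independent of the samples. For $V\in\{0,\pm1\}$ and $\lambda\le1/4$, we have $(1+\lambda V)^{-1}\le1-\lambda V+2\lambda^2V^2$ and $\mathbb EV^2=\mathbb EV+2\mathbb P(V=-1)$. If $\mathbb EV\ge0$, it follows that

$$\mathbb E(1+\lambda V)^{-1}\le\exp\big(-\tfrac\lambda2\mathbb EV+4\lambda^2\mathbb P(V=-1)\big).$$

Every vote has nonnegative mean, and $\lambda_i\le a_1$. Combining (9), (10) and (11), for small $a_1$,

$$\log\mathbb E\Lambda_i^{-1}\le-c\,a_1\frac{2^i}{(i+1)^2}L+Ca_1^2L\le-c'(i+1)L.$$

Once $c'L\ge\log2$, Markov's inequality gives $2^{-i}\Lambda_i\ge e^{c'L/2}$ except with probability $e^{-c'L/2}$. This proves (7). For large $C_0$, a union bound shows that $\Lambda(h,h^*)\ge e^{cL}$ for all bad $h$, except with probability $0.01$.

**Step 5: the output is not bad.** For a pair $(h^*,h')$ we have $\mu_t\le0$ for all $t$. Conditioning on the counts gives $\mathbb E\Lambda_{\rm pool}\le1$. Lemma C.2 with signs reversed gives $\mathbb E\Lambda_i\le1$. Thus $\max_{h'\in\hat{\mathcal H}}\Lambda(h^*,h')\le300e^D$ except with probability $0.01$.

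Let $\tilde h\in\hat{\mathcal H}$ agree with $h^*$ on the first halves. Swap corresponding samples of the two halves of each dataset independently at random, which preserves their joint law. Each of the at most $e^D$ labelings of the full sample has probability at most $2^{-10D}$ of agreeing with $h^*$ on the first halves and disagreeing at least $10D$ times on the second. So, except with probability $0.01$, $\tilde h$ and $h^*$ differ on at most $10D$ second-half samples.

Changing one $\xi_{tj}$ changes at most one vote in each $\Lambda_i$. It changes $\log\Lambda_{\rm pool}$ by at most $C$, because $|w(m+1)-w(m)|\le C/(m+1)$. Replacing $h^*$ by $\tilde h$ therefore changes $\log\Lambda$ by at most $CD$, with $C$ independent of $C_0$. It follows that

$$\max_{h'}\Lambda(\tilde h,h')\le e^{CD},\qquad \Lambda(h,\tilde h)\ge e^{cL-CD}\quad\text{for every bad }h.$$

For large $C_0$ the output is not bad. Some relevant source then has $\mathcal E_{P_t}(\hat h)<\epsilon$, so $\mathcal E_{\mathcal D}(\hat h)\le C_\rho\epsilon^{1/\rho}$. The total failure probability is below $0.05$.

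**Step 6: removing the shared coins.** The analysis needs from the coins only that the search succeeds and that (11) holds for at most $e^D$ triples $(i,G,W)$. Each $W$ is $[N]$ or has size at most $k^C$. So there are at most $(2N)^{k^Ce^D}$ choices of $S$ and the triples.

By Hoeffding's inequality and a union bound, some fixed list of $Ck^Ce^D\log(2N)$ shared strings preserves the probability of this event to within $0.01$ for every choice. The adviser picks a string from the list privately and sends its index. This takes $C(\log k+D+\log\log(3N))$ bits, and $\log k+D\le CJ\log(ek/J)$. ∎

**Remark C.3.** When $J=L$, the advice can be dropped. There is a single level, and it is ordinary. Take $U_0=[N]$ and $\lambda_0=a_1L/k$. Step 3 bounds the expected number of negative votes by $Ck^2/L$, so the exponent in Step 4 is again at most $-ca_1L+Ca_1^2L$. This gives $K=k^\beta L^{1-\beta}$. Separately, ERM on all the data has excess risk at most $C(N/k)\bar r(N)$ on some relevant source, which corresponds to $K=k(k/N)^{1-\beta}$. When $D=O(d)$, the larger of the two values is of order $K_0$.

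### C.2 Proof of Theorem 5.2

From $K_0\le K<k/100$ we get $\max\{d,k^2/N\}\le J<k/100$. Take a ground set of size $M=\lfloor k^2/J\rfloor\in[100k,N]$, with $v=v[k^2/J]$. Since $(k^2/(JK))^{1/q}=(k/J)^\beta$, (2) gives $\tau\le4\kappa d/J\le1$. By (3),

$$I(\sigma;Z,A)\le\frac{C\kappa d}{J}\Big(J+\frac{B}{\log(k/J)}\Big)+2\kappa d\le C\kappa d.\qquad∎$$

### C.3 Proof of Theorem 5.3

Call a random set $R$ *$p$-spread* if $\mathbb P(E\subseteq R)\le p^{|E|}$ for every set $E$. For a fixed set $Y$ and $s\ge0$, such a set satisfies

$$\mathbb Ee^{s|R\cap Y|}=\sum_{E\subseteq Y}(e^s-1)^{|E|}\mathbb P(E\subseteq R)\le\exp\big(p|Y|(e^s-1)\big).\tag{12}$$

Since $K_0<k/100$, we have $\alpha_0<1/100$. Take a ground set of size $M=\lfloor k/\alpha_0\rfloor\le N$. Put $\alpha=k/M\in[\alpha_0,2\alpha_0]$ and $\omega=(1+\beta)/2$.

Some message is used by at least a $2^{-B}$ fraction of the $k$-subsets of the ground set. Let $S$ be uniform among these subsets. Then $\mathbb P(E\subseteq S)\le2^B\alpha^{|E|}$ for every $E$. We build the prior in two stages.

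**A fixed core.** Let $F_0$ be a largest set with $\mathbb P(F_0\subseteq S)\ge\alpha^{\omega|F_0|}$. Then

$$|F_0|\le\frac{B}{(1-\omega)\log(1/\alpha)}\le CK.$$

Let $\nu$ be the law of $R=S\setminus F_0$ given $F_0\subseteq S$. By the maximality of $F_0$, it is $\alpha^\omega$-spread. It also satisfies

$$\nu(E\subseteq R)\le2^B\alpha^{|E|+(1-\omega)|F_0|}\le2^B\alpha^{|E|}.$$

**A random second core.** Start with the support $\mathcal R$ of $\nu$. While $\nu(\mathcal R)\ge1/2$, choose a largest set $E$ with $\nu(E\subseteq R\mid\mathcal R)\ge(2\alpha)^{|E|}$, and remove from $\mathcal R$ the piece consisting of the sets that contain $E$.

The preceding bound gives $(2\alpha)^{|E|}\le2^{B+1}\alpha^{|E|}$, so $|E|\le B+1$. By maximality, $R\setminus E$ is $2\alpha$-spread within the piece.

Draw $R$ from $\nu$ conditioned on the removed pieces, which have total mass at least $1/2$. Let $F_1$ be the set $E$ of its piece, let $F_2=R\setminus F_1$, and put $F=F_0\cup R$. Then $F_1$ is $2\alpha^\omega$-spread, and $F_2$ is $2\alpha$-spread given the piece. Every possible $F$ produces the same message.

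**The overlap.** For an independent copy, marked with primes,

$$|R\cap R'|=|F_2\cap R'|+|F_1\cap F_2'|+|F_1\cap F_1'|.$$

Apply (12) to $F_2$, then to $F_2'$, then to $F_1$. This gives

$$\log\mathbb Ee^{s|R\cap R'|}\le(e^s-1)\big(4\alpha k+2\alpha^\omega(B+1)\big).$$

Write $K=zK_0$ with $z\ge1$. Since $\omega>\beta$,

$$\alpha^\omega(B+1)\le Cz\,k\,\alpha_0^{1+\omega-\beta}\log(e/\alpha_0)\le Czk\alpha_0.$$

Give the sources in $F_0$ the parameter $v[K]$, and the rest of the ground set the parameter $v[k/\alpha_0]$. By (2), the former have $\tau\le4\kappa d/K$, and the latter have $\tau\le4\kappa d/(zk\alpha_0)\le1$. Each group therefore contributes at most $C\kappa d$ to each term in Lemma A.2. The message is constant, so $I(\sigma;Z,A)\le C\kappa d$. ∎

### C.4 Proof of Theorem 5.4

Here we use the pair of sources of Hanneke and Xu (2026), with different parameters. Let $\epsilon=\kappa r(K)$ and $\epsilon_0=\kappa r(N)$. Fair sources are $P_\sigma[u,\epsilon]$ with $u=\epsilon^\beta$, and noisy sources are $P_\sigma[v,\epsilon_0]$ with $v=\epsilon_0^\beta$. Their label biases are $\eta=\epsilon^{1-\beta}$ and $\eta_0=\epsilon_0^{1-\beta}$. For small $\kappa$ we have $u,\eta\le1/2$, so Lemma 3.1 applies. Each of the $N$ sources is fair independently with probability $\alpha=8k/N$.

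Put $y=K/k$ and $\zeta=(k/N)^{(1-\beta)/(2-\beta)}\le y<1/100$. The hypotheses give

$$nu\eta^2\le\frac{\kappa d}{K},\qquad Nnv\eta_0^2\le\kappa d,\qquad nu\le y,\qquad \frac{\alpha u}{v}\le\frac{8\zeta^2}{y}\le8\zeta.\tag{13}$$

Call a sample *informative* if its point is not $x_0$. Call a source *single* if it has exactly one informative sample. Let $O$ consist of all unlabeled points, together with the types of the sources that have at least two informative samples. Given $O$, the single sources are fair independently, with a common probability

$$\alpha_1\le\frac{\alpha u(1-u)^{n-1}}{(1-\alpha)v(1-v)^{n-1}}\le16\zeta.$$

Let $Y$ denote the informative labels. The pair $(O,A)$ is independent of $\sigma$, so

$$I(\sigma;Z,A)\le I(\sigma;Y\mid O,A)\le\mathbb E\,\mathrm{KL}(\mathbb P_{Y\mid\sigma,O}\|\mathrm{Unif})+I(A;Y\mid\sigma,O).$$

**The first term.** Given $(\sigma,O)$, the labels are independent. A sign with bias $x$ contributes at most $x^2$.

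Fair sources with at least two informative samples hold at most $8k(nu)^2$ such samples in expectation. A single source has squared bias at most $2\alpha_1^2\eta^2+2(1-\alpha_1)\eta_0^2$. The expected number of single sources, multiplied by $\alpha_1$, is the expected number of fair single sources, which is at most $8knu$. Noisy sources hold at most $Nnv$ informative samples in expectation. By (13), the first term is at most

$$8k\,nu\eta^2(nu+2\alpha_1)+2Nnv\eta_0^2\le C\kappa d.$$

**The second term.** Let $T$ list the types of the single sources. Given $(\sigma,O)$, the labels of the other sources are independent of $A$, $T$ and the single sources' labels. The $\chi^2$ divergence between a fair and a noisy label is at most $2\eta^2$. Lemma D.1, applied conditionally, gives

$$I(A;Y\mid\sigma,O)\le\frac{4\eta^2}{\log(1/\alpha_1)}I(A;T\mid O)\le\frac{C\eta^2}{\log(N/k)}I(A;O,T).$$

Consider the channel that takes the type of a source, outputs its unlabeled points, and also reveals the type if some point is informative. The pair $(O,T)$ is a function of the $N$ outputs. Under either input, the output is "all points equal $x_0$" with probability at least $1-nu$. The total variation bound in Lemma D.1 therefore gives $I(A;O,T)\le nuB$.

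By (13), the second term is at most $Cnu\eta^2B/\log(N/k)\le C\kappa d$. Lemma A.1 completes the proof. ∎

## D Technical Lemmas

We use the following inequality of Ordentlich and Weinberger (2005) for the binary relative entropy. For $0<\alpha<1/2$ and $p\in[0,1]$,

$$\mathrm{kl}(p\|\alpha)\ge\frac{\log((1-\alpha)/\alpha)}{1-2\alpha}\,(p-\alpha)^2.\tag{14}$$

The next lemma is a standard form of strong data processing. We include the proof for completeness.

**Lemma D.1.** *Let $X_1,\dots,X_M$ be i.i.d. Bernoulli$(\alpha)$ with $\alpha\le1/4$. Pass them independently through a channel with output laws $\Gamma_0,\Gamma_1$ to obtain $Z_1,\dots,Z_M$. If $A$ is conditionally independent of $Z$ given $X$, then*

$$I(A;Z)\le s\,I(A;X),\qquad s=\min\Big\{\mathrm{TV}(\Gamma_0,\Gamma_1),\ \frac{2\chi^2(\Gamma_1\|\Gamma_0)}{\log(1/\alpha)}\Big\}.$$

*Proof.* Let $\Gamma_p=p\Gamma_1+(1-p)\Gamma_0$. We first show that $\mathrm{KL}(\Gamma_p\|\Gamma_\alpha)\le s\,\mathrm{kl}(p\|\alpha)$ for all $p$.

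The laws $\Gamma_0$ and $\Gamma_1$ have a common part of mass $1-\mathrm{TV}(\Gamma_0,\Gamma_1)$. Convexity and data processing then give the first value of $s$. For the second, combine (14) with

$$\mathrm{KL}(\Gamma_p\|\Gamma_\alpha)\le\chi^2(\Gamma_p\|\Gamma_\alpha)\le\frac{(p-\alpha)^2}{1-\alpha}\chi^2(\Gamma_1\|\Gamma_0).$$

Now apply this with $p=\mathbb P(X_t=1\mid A,X_{<t})$. By independence and data processing,

$$I(A;Z)=\sum_tI(A,Z_{<t};Z_t)\le\sum_tI(A,X_{<t};Z_t)\le s\sum_tI(A,X_{<t};X_t)=s\,I(A;X).\qquad∎$$
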